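# Reynolds-robust convergence of a grad-div block preconditioner for the Oseen problem in channels and pipes without recirculation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the block triangular preconditioner of He and Olshanskii for grad-div stabilized equal-order discretizations of the steady Oseen problem. The known convergence bounds are uniform in the viscosity $\nu$ only if the grad-div parameter $\gamma$ grows like $\nu^{-1}$. We prove field-of-values and GMRES bounds that are uniform in $\nu$ and in the mesh size $h$ for every fixed $\gamma>0$. They hold for two classes of open flows without recirculation, and both classes include convection fields that vanish on no-slip walls.

The first class consists of planar channel flows that satisfy an angle condition and decay at most linearly towards the walls. Here we need $h^2\lesssim\nu$, or no mesh restriction for $Q_1$ elements on rectangles. The second class consists of smooth flows in curved three-dimensional pipes whose streamlines and skin-friction lines run from inlet to outlet. Here the elements, of degree $k$, fit the boundary and $h^k\lesssim\nu^{(k+1)/2}$. The outlet carries the natural boundary condition, the diagonal blocks are inverted exactly, and residuals are measured in the natural dual norm.

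## 1. Introduction

Augmented Lagrangian (AL) preconditioners for the Oseen problem are used because their iteration counts hardly change with the Reynolds number. This behavior was reported by Benzi and Olshanskii [6] and has been confirmed for grad-div augmentation [17] and in large three-dimensional computations [14]. He and Olshanskii [16] extended the approach to pressure-stabilized equal-order elements. They observed the same robustness with the single value $\gamma=0.1$.

The theory does not account for these observations. The eigenvalue bounds of [6] and the field-of-values bounds of [7] are independent of $\nu$ only for $\gamma\sim\nu^{-1}$. In [16], the squared residual is shown to decrease per step by the factor
$$1-c\,\nu(\nu+\gamma),$$
which tends to one as $\nu\to0$ with $\gamma$ fixed. The gap is pointed out in [14] and again in the recent paper [4]. The general framework of [5] concerns symmetric problems. For equal-order elements the gap matters in practice, because $\gamma$ is part of the discretization and large values can spoil the accuracy.

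The factor $\nu$ has a simple origin. The pressure is estimated through the convective term, and the energy identity controls the velocity only through the viscosity. For a scalar equation whose streamlines all leave the domain within a bounded time, a weighted test function restores control in $L^2$ [2, 11]. Two obstacles prevent this argument for the Oseen problem. A weighted velocity is not solenoidal, so the pressure re-enters the estimate. Also, a physical convection field, or *wind*, vanishes on no-slip walls, where transit times are unbounded. The solution operator then need not be uniformly bounded in $L^2$, even for Poiseuille flow (Example 5.2).

We show that the preconditioner is nevertheless robust for such winds. The proof uses nearly solenoidal test functions to control the velocity in a norm weighted by the wind speed, which is enough to bound the pressure. In three dimensions this norm can concentrate at the wall, on all scales between $\nu^{1/3}$ and one. The flux carried by this concentration, divided by $\sqrt{\log(1/\nu)}$, converges to a solution of an inviscid Oseen system *on the wall*. Unique continuation along the skin-friction lines forces that solution to vanish.

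Several tools come from other fields. The compactness–uniqueness scheme is standard in control theory [3]. Our planar test function is an analogue of Kato's multiplier for the Korteweg–de Vries equation [19], and our streamwise averaging is Landes' time regularization [21]. The use of a Carleman estimate for the pressure follows Fabre and Lebeau [13]. Viscosity-uniform estimates for the full Navier–Stokes linearization about Prandtl layers in short planar domains appear in [15]; they concern a different operator.

The contributions, for the channel flows (A) and pipe flows (B) and the meshes specified in section 2, are as follows.

1. We prove an inf-sup estimate for the method of [16] whose constant is independent of $\nu$ and $h$, without a reaction term or convective stabilization.
2. We obtain the GMRES factor
$$1-c\Big(\frac{\nu+\gamma}{1+\nu+\gamma}\Big)^2\qquad\text{for all }\gamma\ge0 .$$
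To our knowledge, this is the first viscosity-independent convergence bound for an AL-type preconditioner with fixed $\gamma$ for steady wall-bounded flows.
3. We derive an error estimate of order $h^k$ for the pressure and the weighted velocity, with a constant independent of $\nu$.

Section 2 describes the discretization and proves its stability. Section 3 treats the Schur complement and section 4 the block preconditioner. Section 5 contains the error estimate and two examples on the role of the assumptions. Section 6 concludes.

## 2. Finite element formulation and stability

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain with a relatively open outlet $\Gamma_N\subset\partial\Omega$, and set $\Gamma_D=\partial\Omega\setminus\Gamma_N$. For $0<\nu\le1$ we consider
$$
\begin{aligned}
-\nu\Delta u+(a\cdot\nabla)u+\nabla p&=f,\qquad \operatorname{div}u=0&&\text{in }\Omega,\\
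u=0\ \text{ on }\Gamma_D,\qquad \nu\partial_nu-pn&=0&&\text{on }\Gamma_N .
\end{aligned}\tag{2.1}
$$
Inhomogeneous inflow data change only the right-hand side of the algebraic system. The wind $a\in H^1(\Omega)^d\cap C(\overline\Omega)^d$ is divergence free, with $|a|\le1$ in $\Omega$ and $a\cdot n\ge0$ on $\Gamma_N$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_j$ for the $H^j$ norm. Set
$$
V=\{v\in H^1(\Omega)^d:\ v|_{\Gamma_D}=0\},\qquad
\|v\|_a^2=\int_\Omega|a|\,|v|^2,\qquad
\|v\|_N^2=\int_{\Gamma_N}(a\cdot n)|v|^2 .
$$
Integration by parts gives
$$
(a\cdot\nabla u,v)+(u,a\cdot\nabla v)=\int_{\Gamma_N}(a\cdot n)\,u\cdot v,\qquad u,v\in V. \tag{2.2}
$$

The meshes are conforming, shape regular, quasi-uniform and compatible with the splitting of $\partial\Omega$. On a curved domain the elements fit the boundary exactly, as in [8]. The spaces $V_h\subset V$ and $Q_h\subset L^2(\Omega)$ consist of $P_k$ or $Q_k$ elements, $k\ge1$. We assume that the nodal interpolant satisfies the usual estimate
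$$
\|v-I_hv\|+h\|\nabla(v-I_hv)\|\le Ch^{j+1}\|v\|_{j+1},\qquad 1\le j\le k. \tag{2.3}
$$
As in [16], $s(\cdot,\cdot)$ is a symmetric positive semidefinite form on $Q_h$ such that
$$
\beta_0\|q_h\|\le\sup_{0\ne v_h\in V_h}\frac{(q_h,\operatorname{div}v_h)}{\|\nabla v_h\|}+s(q_h,q_h)^{1/2}\qquad\forall q_h\in Q_h, \tag{2.4}
$$
with $\beta_0>0$ independent of $h$; see [10, 12] for examples. For $\gamma\ge0$ define
$$
\begin{aligned}
\mathcal L_\gamma(u,p;v,q)={}&\nu(\nabla u,\nabla v)+(a\cdot\nabla u,v)+\gamma(\operatorname{div}u,\operatorname{div}v)\\
&-(p,\operatorname{div}v)-(q,\operatorname{div}u)-\frac{s(p,q)}{\nu+\gamma}.
\end{aligned}
$$
The discrete solution $\{u_h,p_h\}\in X_h=V_h\times Q_h$ satisfies $\mathcal L_\gamma(u_h,p_h;v_h,q_h)=(f,v_h)$ for all $\{v_h,q_h\}\in X_h$.

We work in either of the following settings, where $c_0$ and $C_0$ are fixed positive constants.

**Setting (A): planar channels.** $\Omega$ is a simply connected polygon, $\Gamma_N$ is the interior of one edge, and $\delta(x)=\operatorname{dist}(x,\Gamma_D)$. The wind may depend on $\nu$.

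- **(A1)** As $\nu\to0$, the wind converges locally uniformly on $\Omega\cup\Gamma_N$ to a field $a_0$ that is locally Lipschitz and has no zeros on this set. Moreover, $a_0\cdot n>0$ on $\Gamma_N$, and the streamline of $a_0$ from almost every point of $\Omega$ reaches $\Gamma_N$.
- **(A2)** There is $\sigma\in C^3(\overline\Omega)$, independent of $\nu$, such that
$$|a|\ge c_0\delta\quad\text{and}\quad a\cdot\nabla\sigma-\tfrac12|a||\nabla\sigma|\ge c_0|a|\qquad\text{wherever }\delta\ge C_0\sqrt\nu .$$
- **(A3)** Either $h^2\le C_0\nu$, or $V_h$ is the $Q_1$ space on axis-parallel rectangles and $h$ is arbitrary.

The second inequality in (A2) keeps the angle between $a$ and $\nabla\sigma$ uniformly below $60^\circ$. Natural choices are $\sigma=x_1$ in a nearly straight channel and the polar angle in a bend. Condition (A2) asks nothing of the wind in a boundary layer of width $C_0\sqrt\nu$, so even backflow is allowed there.

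**Setting (B): pipes.** Let $\omega$ be the unit disc and $Z=(0,1)\times\omega$, with points $(t,y)$. There is a smooth orientation-preserving diffeomorphism $Y:\overline Z\to\overline\Omega$, and $\Gamma_N=Y(\{1\}\times\omega)$. Put $F=DY/\det DY$.

- **(B1)** The wind is given by $a\circ Y=\rho(y)Fe_1$, where $\rho\in C^\infty(\overline\omega)$ is positive in $\omega$, and $\rho=0$, $\nabla\rho\ne0$ on $\partial\omega$.
- **(B2)** $h^k\le C_0\nu^{(k+1)/2}$.

To interpret (B1), take a smooth solenoidal wind that vanishes on the wall and divide it by a smooth defining function of the wall. The trajectories of the quotient are the streamlines and, on the wall, the skin-friction lines. If they all run from the inlet to the outlet and cross both transversally, they define a map $Y$ as above. The factor $\rho$ is independent of $t$ because $\operatorname{div}a=0$. Bends, swirl and varying cross-sections are thus allowed, with no smallness assumption. Note that (A1) holds in this setting with $a_0=a$.

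The constants implied by $\lesssim$ may depend on $\Omega$, on the wind or family of winds, on $k$, and on the constants in the assumptions. They never depend on $\nu$ or $h$.

**Lemma 2.1.** *In both settings, $h\|\nabla v_h\|\lesssim\sqrt\nu\|\nabla v_h\|+\|\operatorname{div}v_h\|$ for all $v_h\in V_h$.*

*Proof.* Only the $Q_1$ case needs an argument. On a rectangle with center $x^c$,
$$\operatorname{div}v_h=\text{const}+(x_2-x_2^c)\,\partial_{12}v_{h,1}+(x_1-x_1^c)\,\partial_{12}v_{h,2}.$$
The three terms are orthogonal, so $h\|\partial_{12}v_h\|\lesssim\|\operatorname{div}v_h\|$. On almost every maximal vertical segment in $\Omega$, the function $\partial_1v_h$ is continuous. It vanishes at an end of the segment, since at least one end lies on $\Gamma_D$. Hence $\|\partial_1v_h\|\lesssim\|\partial_{12}v_h\|$. Horizontal segments give the same bound for $\partial_2v_h$. ∎

The next lemma will be applied in the flow domain and also on the pipe wall.

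**Lemma 2.2.** *On an open set $O\subset\mathbb R^d$, let $b$ be a locally Lipschitz vector field, $E$ a locally bounded matrix field, and $H$ a smooth symmetric positive definite matrix field. Suppose that $u\in L^2_{\rm loc}(O)^d$ and a distribution $p$ satisfy*
$$\sum_j\partial_j(b_ju)+Eu+H\nabla p=0,\qquad\operatorname{div}u=0 .$$
*Then every trajectory of $b$ in $O$ that meets $\Sigma=\operatorname{supp}(u,p)$ is contained in $\Sigma$.*

*Proof.* Taking the divergence and using $\operatorname{div}u=0$, we get
$$\operatorname{div}(H\nabla p)=-\operatorname{div}(\widetilde Eu),\qquad \widetilde Eu=(u\cdot\nabla)b+Eu .$$
In particular, $p\in H^1_{\rm loc}$. By Bony's invariance theorem [9, Théorème 2.1], it suffices to prove the following: if an open ball in $O\setminus\Sigma$ with center $y$ has a point $x_0\in\Sigma$ on its boundary, then $b(x_0)\cdot(x_0-y)=0$.

Suppose this fails. After shrinking the ball, its closure meets $\Sigma$ only at $x_0$. Choose a small ball $U$ about $x_0$ such that $b\cdot(x-y)\neq0$ on $\overline U$. Put $\varphi=e^{-\beta|x-y|^2}$ and $\|\cdot\|_\lambda=\|e^{\lambda\varphi}\cdot\|_{L^2(U)}$.

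We use the elliptic Carleman estimate with a right-hand side in $H^{-1}$ [13, 18]. For a fixed large $\beta$ and all large $\lambda$, every $q\in H^1$ with compact support in $U$ and $\operatorname{div}(H\nabla q)=g+\operatorname{div}G$ satisfies
$$\lambda^{1/2}\|\nabla q\|_\lambda+\lambda^{3/2}\|q\|_\lambda\le C\big(\|g\|_\lambda+\lambda\|G\|_\lambda\big).$$

Take $\chi\in C_c^\infty(U)$ equal to one near $x_0$. On the compact set $\Sigma\cap\operatorname{supp}\nabla\chi$ we have $\varphi\le\varphi_1<\varphi(x_0)$. With $L^2$ functions $g_1,g_2$ supported in this set,
$$
\begin{aligned}
\operatorname{div}(H\nabla(\chi p))&=g_1-\operatorname{div}(\widetilde E\chi u),\\
b\cdot\nabla(\chi u)&=g_2-(E+\operatorname{div}b)\chi u-H\nabla(\chi p).
\end{aligned}
$$
The Carleman estimate yields
$$\|\nabla(\chi p)\|_\lambda+\lambda\|\chi p\|_\lambda\le C\lambda^{1/2}\|\chi u\|_\lambda+Ce^{\lambda\varphi_1}.$$
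Multiply the transport equation by $e^{2\lambda\varphi}\chi u$ and integrate by parts, which Friedrichs' commutator lemma permits. Since $b\cdot\nabla\varphi$ has a strict sign on $\overline U$, for large $\lambda$ we obtain
$$\lambda\|\chi u\|_\lambda\le C\|\nabla(\chi p)\|_\lambda+Ce^{\lambda\varphi_1}.$$
Together these give $\|\chi u\|_\lambda+\|\chi p\|_\lambda\le Ce^{\lambda\varphi_1}$. Letting $\lambda\to\infty$ shows that $u$ and $p$ vanish near $x_0$, a contradiction. ∎

We equip $X_h$ with the norm
$$|||\{v,q\}|||^2=\nu\|\nabla v\|^2+\|\operatorname{div}v\|^2+\|v\|_a^2+\|v\|_N^2+\|q\|^2+s(q,q).$$

**Theorem 2.3.** *Assume setting (A) or (B). For each $\gamma>0$ there is $c_\gamma\in(0,1]$, independent of $\nu$ and $h$, such that*
$$\sup_{0\ne y\in X_h}\frac{\mathcal L_\gamma(x;y)}{|||y|||}\ge c_\gamma|||x|||\qquad\forall x\in X_h. \tag{2.5}$$

The proof occupies the rest of this section, where $\gamma$ is fixed.

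### 2.1. The inviscid limit

Suppose the theorem is false. Then there is a sequence of admissible pairs $(\nu,h)$ and of elements $x=\{u,p\}\in X_h$ with $|||x|||=1$, along which the supremum in (2.5) tends to zero. We suppress the sequence index and pass to subsequences freely.

Testing with $\{u,-p\}$ and using Lemma 2.1 gives
$$(\sqrt\nu+h)\|\nabla u\|+\|\operatorname{div}u\|+\|u\|_N+s(p,p)\to0. \tag{2.6}$$
By (2.2), $|(a\cdot\nabla u,v_h)|\lesssim(\|u\|_a+\|u\|_N)\|\nabla v_h\|$. Testing with $\{v_h,0\}$ and using (2.4), we find $\|p\|\lesssim\|u\|_a+o(1)$. A contradiction therefore follows once we show
$$\|u\|_a\to0. \tag{2.7}$$
If $\nu+h$ stays away from zero, this is immediate from (2.6). So we assume $\nu\to0$ and $h\to0$.

Consider a sequence of continuous fields $v\in V$ such that
$$|||\{v,0\}|||\le C,\qquad h^{-1}\|v-I_hv\|+\|\nabla(v-I_hv)\|\to0. \tag{2.8}$$
Then $\mathcal L_\gamma(x;I_hv,0)\to0$. The viscous and grad-div terms tend to zero by (2.6). So do $(p,\operatorname{div}(v-I_hv))$ and $(a\cdot\nabla u,v-I_hv)$, the latter because $h\|\nabla u\|\to0$. Hence (2.8) implies
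$$(a\cdot\nabla u,v)-(p,\operatorname{div}v)\to0. \tag{2.9}$$

We next identify the weak limit. By (A1), $u$ is bounded in $L^2$ on compact subsets of $\Omega\cup\Gamma_N$. Let $u_*$ and $p_*$ be weak limits of $u$ and $p$.

Extend $a_0$ to a locally Lipschitz field on an open set $O\supset\Omega$ with $O\cap\partial\Omega=\Gamma_N$. In (A) this is done by reflection, and in (B) by extending $Y$. Extend $u_*$ and $p_*$ by zero.

A fixed $v\in C_c^\infty(O)^d$ satisfies (2.8). Thus (2.2), (2.6) and (2.9) give
$$(u_*,a_0\cdot\nabla v)+(p_*,\operatorname{div}v)=0.$$
For $\zeta\in C_c^\infty(O)$, the weight $a\cdot n$ is eventually bounded below on $\Gamma_N\cap\operatorname{supp}\zeta$, so
$$(u,\nabla\zeta)=\int_{\Gamma_N}\zeta\,u\cdot n-(\operatorname{div}u,\zeta)\to0 .$$
Lemma 2.2 therefore applies in $O$ with $b=a_0$, $E=0$ and $H=I$. The trajectory from almost every point of $\Omega$ enters $O\setminus\overline\Omega$, where $(u_*,p_*)$ vanishes. The support of $(u_*,p_*)$ is thus a null set, and
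$$u\rightharpoonup0\quad\text{in }L^2_{\rm loc}(\Omega). \tag{2.10}$$
It remains to improve (2.10) to (2.7).

### 2.2. Planar channels

Write $\nabla^\perp=(\partial_2,-\partial_1)$. The divergence maps $V$ onto $L^2(\Omega)$, so there is $r\in V$ with $\operatorname{div}r=\operatorname{div}u$ and $\|r\|_1\lesssim\|\operatorname{div}u\|\to0$. Since $\Omega$ is simply connected and $\Gamma_D$ is connected,
$$u-r=\nabla^\perp\psi,\qquad \psi=0\ \text{ and }\ \nabla\psi=0\ \text{ on }\Gamma_D,\qquad\|\psi\|_2\lesssim\|\nabla u\| .$$
Let $\Omega_\nu=\{\delta<C_0\sqrt\nu\}$. Hardy's inequality $\|v/\delta\|\lesssim\|\nabla v\|$ on $V$, together with (2.6), gives
$$\|\nabla\psi\|_{L^2(\Omega_\nu)}\to0. \tag{2.11}$$

*Step 1: the stream function tends to zero.* By (A2) and (2.11), $\delta^{1/2}\nabla\psi$ is bounded in $L^2$. By (2.10), it tends weakly to zero. The map $v\mapsto\delta^{-1/2}v$ is compact from $H_0^1$ to $L^2$, because $\|\delta^{-1/2}v\|^2\le\|v/\delta\|\|v\|$. Hence $\nabla\psi\to0$ in $H^{-1}$. With $\bar\psi$ the mean value of $\psi$, Nečas' inequality gives
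$$\|\psi-\bar\psi\|\lesssim\|\nabla\psi\|_{H^{-1}}\to0.$$

Put $\phi=1+\max\sigma-\sigma\ge1$. Integrating $a\cdot\nabla(\phi\psi^2)$ over $\Omega$ yields
$$\int_{\Gamma_N}(a\cdot n)\phi\psi^2+\int_\Omega(a\cdot\nabla\sigma)\psi^2=2\int_\Omega\phi\psi\,a\cdot\nabla\psi .$$
The sequence $a\cdot\nabla\psi$ is bounded in $L^2$ and tends weakly to zero. Therefore
$$\|\psi\|_N^2+\bar\psi^2\int_\Omega a\cdot\nabla\sigma\le o(1)\,(1+|\bar\psi|).$$
By (A1) and (A2), $\int_\Omega a\cdot\nabla\sigma\to\int_\Omega a_0\cdot\nabla\sigma>0$. It follows that
$$\|\psi\|+\|\psi\|_N\to0. \tag{2.12}$$

*Step 2: a nearly solenoidal test function.* Take
$$v=\phi u-\psi\nabla^\perp\sigma .$$
Then $\operatorname{div}v=\phi\operatorname{div}u-r\cdot\nabla\sigma\to0$ in $L^2$, and $|||\{v,0\}|||$ is bounded. We claim that
$$h^{-1}\|v-I_hv\|+\|\nabla(v-I_hv)\|\lesssim h\|\nabla u\| .$$
For $\psi\nabla^\perp\sigma\in H^2$ this is (2.3). For $\phi u$ it is superapproximation [22]. Indeed, if $\phi_K$ and $u_K$ are the mean values on an element $K$, then
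$$(I-I_h)(\phi u)=(I-I_h)\big[(\phi-\phi_K)(u-u_K)\big]+u_K(I-I_h)\phi ,$$
and the claim follows from the $W^{1,\infty}$ stability of $I_h$ and an inverse inequality.

So $v$ satisfies (2.8), and $(a\cdot\nabla u,v)\to0$. On the other hand, integration by parts gives
$$
\begin{aligned}
(a\cdot\nabla u,v)={}&\int_\Omega\Big[\tfrac12(a\cdot\nabla\sigma)|u|^2+(a\cdot\nabla\psi)(u\cdot\nabla^\perp\sigma)\Big]+\int_\Omega\psi\,u\cdot(a\cdot\nabla)\nabla^\perp\sigma\\
&+\int_{\Gamma_N}(a\cdot n)\Big[\tfrac12\phi|u|^2-\psi\,u\cdot\nabla^\perp\sigma\Big].
\end{aligned}
$$
The last two integrals tend to zero by (2.6) and (2.12). In the first, replacing $u$ by $\nabla^\perp\psi$ makes an error $o(1)$. Thus
$$\int_\Omega\Big[\tfrac12(a\cdot\nabla\sigma)|\nabla\psi|^2+(a\cdot\nabla\psi)(\nabla\sigma\cdot\nabla\psi)\Big]\to0 .$$
Any vectors $\alpha,\beta,\xi$ satisfy $(\alpha\cdot\xi)(\beta\cdot\xi)\ge\frac12(\alpha\cdot\beta-|\alpha||\beta|)|\xi|^2$. By (A2), the integrand is therefore at least $c_0|a||\nabla\psi|^2$ outside $\Omega_\nu$. With (2.11), this proves (2.7) in setting (A).

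### 2.3. Pipes

For $v\in V$, define its Piola transform $\hat v$ on $Z$ by $v\circ Y=F\hat v$. The Sobolev norms of $v$ and $\hat v$ are equivalent, and $\operatorname{div}\hat v=\det DY\,(\operatorname{div}v)\circ Y$. Set
$$\|g\|_\rho^2=\int_Z\rho|g|^2,\qquad \mathcal N(g_1,g_2)=\int_Z\rho\,Fg_1\cdot\partial_t(Fg_2).$$
Then $\|\hat v\|_\rho$ is equivalent to $\|v\|_a$, and $(u,a\cdot\nabla v)=\mathcal N(\hat u,\hat v)$. For $g$ vanishing at $t=0$ we have
$$\int_\omega\rho\,|g(1,y)|^2\,dy\le2\|g\|_\rho\|\partial_tg\|_\rho. \tag{2.13}$$
With $g=\hat v$, the left side is equivalent to $\|v\|_N^2$.

For $0<\tau\le1$, define the upstream average
$$T_\tau g(t,y)=\frac1\tau\int_0^te^{-(t-t')/\tau}g(t',y)\,dt',\qquad\text{so that}\quad\tau\partial_tT_\tau g=g-T_\tau g.$$
It is a contraction in $\|\cdot\|$ and in $\|\cdot\|_\rho$. On fields vanishing at $t=0$ it commutes with first derivatives, and in particular with the divergence.

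*Step 1: test functions.* Let $\tau$ be fixed, and let $v\in V$ be a sequence with
$$\|\hat v\|_\rho\le C,\qquad\sqrt\nu\|\nabla v\|+\|\operatorname{div}v\|\to0. \tag{2.14}$$
We claim that
$$\mathcal N(\hat u,T_\tau\hat v)\to0. \tag{2.15}$$

Extend $\hat v$ by zero to an $H^1$ field on $(-\infty,1)\times\mathbb R^2$. Choose $\eta\in C_c^\infty((1,2)\times\omega)$ with integral one. Put $\varepsilon=\sqrt\nu$ and
$$J\hat v(t,y)=\operatorname{diag}(1+\varepsilon,1,1)\int\eta(t',y')\,\hat v\big(t-\varepsilon t',\,y+\varepsilon(y-y')\big)\,dt'dy' .$$
This field vanishes for $t\le\varepsilon$ and, by convexity of $\omega$, for $y\in\partial\omega$. Its divergence is $1+\varepsilon$ times the corresponding average of $\operatorname{div}\hat v$. The usual estimates for mollification and dilation give
$$\|\hat v-J\hat v\|\lesssim\varepsilon\|\nabla v\|\to0,\qquad\|J\hat v\|_{j+1}\lesssim\varepsilon^{-j}\|\nabla v\|,\quad0\le j\le k.$$

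Let $\tilde v\in V$ have the Piola transform $T_\tau J\hat v$. Then $\|\operatorname{div}\tilde v\|\to0$, and (B2) gives $h^k\|\tilde v\|_{k+1}\lesssim\sqrt\nu\|\nabla v\|\to0$. By (2.3) and (2.13), $\tilde v$ satisfies (2.8). Now (2.9), (2.2) and (2.6) give $\mathcal N(\hat u,T_\tau J\hat v)\to0$. Since $T_\tau$ and $\partial_tT_\tau$ are bounded on $L^2$, we may drop $J$. This proves (2.15).

*Step 2: regularity along streamlines.* Apply (2.15) with $v=u$. For $U=F\hat u$ and $W=FT_\tau\hat u$ we have
$$\partial_tW=\frac{U-W}\tau+(\partial_tF)T_\tau\hat u.$$
Writing $U=W+(U-W)$, we obtain
$$\mathcal N(\hat u,T_\tau\hat u)=\frac12\int_\omega\rho|W(1,y)|^2dy+\frac1\tau\|U-W\|_\rho^2+\int_Z\rho\,(U-W)\cdot(\partial_tF)T_\tau\hat u .$$
Hence $\|U-W\|_\rho^2\le C\tau\|U-W\|_\rho+o(1)$. With $C$ independent of $\tau$, it follows that
$$\limsup\|\hat u-T_\tau\hat u\|_\rho\le C\tau,\qquad\limsup\|\partial_tT_\tau\hat u\|_\rho\le C. \tag{2.16}$$

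*Step 3: the limit problem on the wall.* Let $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$ be the polar angle of $y$, and let $z=(1-|y|^2)/2$. Then $dy=d\theta\,dz$, and $\rho/z$ is smooth and positive on $\overline\omega$. For $z<1/3$ we use the components $(\hat v^t,\hat v^\theta,\hat v^z)$ in the coordinate basis and express $F$ in that basis. The divergence keeps its Cartesian form. Let $\Lambda=(0,1)\times\mathbb T$ represent the wall.

Fix a smooth cutoff $\chi(z)$ with values in $[0,1]$, equal to one near $z=0$ and to zero for $z\ge1/4$. Define
$$m(z)=\frac{z\,\chi(z)}{z^2+\nu^{2/3}},\qquad\ell=\int m\,dz .$$
Then $\ell$ is comparable to $\log(1/\nu)$, and
$$\int zm^2\,dz\le\ell,\qquad\|m\|_{H^1(0,1/2)}\lesssim\nu^{-1/2}. \tag{2.17}$$
The function $z(\chi-zm)$ has $L^2$ norm $O(\sqrt\nu)$. For $g\in H^1(Z)$ vanishing at $z=0$, the Hardy and Cauchy–Schwarz inequalities therefore give
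$$
\Big\|\int(\chi-zm)g\,dz\Big\|_{L^2(\Lambda)}\lesssim\sqrt\nu\|\nabla g\|,\qquad
\Big\|\int zm\,g\,dz\Big\|_{L^2(\Lambda)}\lesssim\sqrt\ell\,\|g\|_\rho. \tag{2.18}
$$
Consequently the normalized wall flux
$$\Phi=\ell^{-1/2}\int\chi\hat u\,dz$$
is bounded in $L^2(\Lambda)^3$. Let $\Phi_*$ be its weak limit. We show that $\Phi_*=0$.

For $\zeta\in C_c^\infty(\Lambda)$, testing $\operatorname{div}\hat u$ with $z\zeta\chi$ gives
$$\int_Z\zeta\chi\hat u^z=-\int_Zz\,\hat u\cdot\nabla(\zeta\chi)-\int_Zz\zeta\chi\operatorname{div}\hat u=O(1).$$
Hence $\Phi_*^z=0$, and we regard $\Phi_*$ as a field with two components.

Now let $\zeta\in C^\infty(\overline\Lambda)$ vanish near $t=0$. Testing $\operatorname{div}\hat u$ with $\zeta\chi$ gives
$$\sqrt\ell\int_\Lambda(\Phi^t\partial_t\zeta+\Phi^\theta\partial_\theta\zeta)=\int_{\{t=1\}}\zeta\chi\hat u^t\,dy+O(1).$$
Split the outlet integral at $z=\nu$. By Cauchy–Schwarz it is at most
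$$C\sqrt{\log(1/\nu)}\,\|u\|_N+C\sqrt\nu\,\|u\|_{L^2(\Gamma_N)},$$
which is $o(\sqrt\ell)$ by (2.6) and the trace inequality. Thus
$$\int_\Lambda\Phi_*\cdot\nabla\zeta=0. \tag{2.19}$$

For the same $\zeta$, put $\xi=(\partial_\theta\zeta,-\partial_t\zeta,0)$ and $g=\ell^{-1/2}m\,\xi$. The field $g+\partial_tg$ is solenoidal and vanishes on the inlet and the wall. It satisfies (2.14) by (2.17). Since $T_1(g+\partial_tg)=g$, Step 1 yields
$$\mathcal N(\hat u,g)=\ell^{-1/2}\int_Zzm\,\hat u\cdot\Big[\frac\rho z\,F^T\partial_t(F\xi)\Big]\to0 .$$
The bracket differs by $O(z)$ from its value at $z=0$, and this difference contributes $O(\ell^{-1/2})$. Let $\rho_1(\theta)>0$ be the wall value of $\rho/z$. Let $F_0$ consist of the $t$- and $\theta$-columns of $F$ at $z=0$. Using (2.18), we obtain
$$\int_\Lambda\rho_1\,F_0\Phi_*\cdot\partial_t(F_0\nabla^\perp\zeta)=0. \tag{2.20}$$

Extend $F_0$ smoothly a little beyond $t=1$, extend $\Phi_*$ there by zero, and lift both periodically to $\theta\in\mathbb R$. The test functions in (2.19) and (2.20) need not vanish at $t=1$. So on the enlarged strip, $\Phi_*$ is solenoidal and $\rho_1F_0^T\partial_t(F_0\Phi_*)$ is curl free. The latter equals $-\nabla P$ for a distribution $P$, which we normalize to vanish for $t>1$. That is,
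$$\partial_t\Phi_*+(F_0^TF_0)^{-1}F_0^T(\partial_tF_0)\Phi_*+(\rho_1F_0^TF_0)^{-1}\nabla P=0,\qquad\operatorname{div}\Phi_*=0 .$$
Lemma 2.2 with $b=(1,0)$ gives $\Phi_*=0$.

*Step 4: a small corrector.* Fix $\tau$ and an integer $j\ge1$. In this step and the next, "bounded" means that the upper limit along the sequence has a bound independent of $\tau$ and $j$. Let $\Pi_j$ be the projection onto the Fourier modes in $\theta$ of order at most $j$. Put
$$u_\tau=T_\tau\hat u,\qquad q=u_\tau^t,\qquad\Psi=\ell^{-1/2}\int\chi q\,dz=T_\tau\Phi^t,\qquad\kappa=\sqrt\ell\,\Pi_0\Psi=\frac1{2\pi}\int_\omega\chi q\,dy .$$
These functions have the following properties.

- By (2.16) and (2.10), $u_\tau$ is bounded in $H^1(0,1;L^2(\rho\,dy))$ and tends weakly to zero.
- By (2.18), applied to $q$ and to $\partial_tq=(\hat u^t-q)/\tau$, the function $\Psi$ is bounded in $H^1(0,1;L^2(\mathbb T))$. It tends weakly to zero by Step 3. Hence $\Pi_j\Psi\to0$ in $L^2(\Lambda)$.
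- Since $\partial_t\int_\omega q\,dy=\int_\omega\operatorname{div}u_\tau\,dy$, we have $\int_\omega q\,dy\to0$ in $H^1(0,1)$. The function $1-\chi$ vanishes near the wall. So $\kappa$ is bounded in $H^1(0,1)$ and tends to zero in $L^2(0,1)$.

Take a second cutoff $\chi_1(z)$, equal to one for $z\le1/4$ and supported in $z<1/3$. Define
$$
\begin{gathered}
g=\Pi_j(\chi q)-\ell^{-1/2}m\,(\Pi_j-\Pi_0)\Psi,\\
w_1^t=0,\qquad w_1^\theta=\partial_\theta^{-1}(\chi q-g),\qquad w_1^z=\chi_1\int_0^zg\,dz'=\chi_1\Big(\kappa-\int_z^{1/2}g\,dz'\Big).
\end{gathered}
$$
Here $\chi q-g$ has zero mean in $\theta$, and $\partial_\theta^{-1}$ denotes the primitive with zero mean. Then $\operatorname{div}w_1=\chi q+\chi_1'\kappa$.

The remainder $r=(1-\chi)q-\chi_1'\kappa$ is bounded in $H^1(0,1;L^2(\omega))$ and tends weakly to zero. Its cross-sectional mean $\bar r(t)$ equals that of $q$. Apply a fixed bounded right inverse of $\operatorname{div}_y:H_0^1(\omega)^2\to L^2_0(\omega)$ to $r-\bar r$ on each cross-section. Call the result $w_2$, with $w_2^t=0$. It is bounded in $H^1(Z)$ and tends to zero in $L^2(Z)$.

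The field $w=w_1+w_2$ vanishes on the inlet and the wall. We claim that
$$
\begin{gathered}
\|\operatorname{div}w-q\|\to0,\qquad\sqrt\nu\|\nabla w\|\to0,\\
\limsup\|\partial_tw\|_\rho\le C,\qquad\limsup\|w\|_\rho\le C/j.
\end{gathered}\tag{2.21}
$$
The first assertion holds because $\operatorname{div}w=q-\bar r$. The second follows from (2.17), which gives $\|\nabla w_1\|\le C\|\nabla u\|+C_j\ell^{-1/2}\nu^{-1/2}$.

For the other two, note that $\ell^{-1/2}m$ has norm at most one in $L^2(z\,dz)$. Also, the operator $g\mapsto\int_z^{1/2}g\,dz'$ is Hilbert–Schmidt on $L^2(z\,dz)$, because $z\log(1/z)$ is integrable. These facts bound $\partial_tw_1$.

The sequence $g$ has a fixed finite set of Fourier modes, is bounded in $H^1(0,1;L^2(\rho\,dy))$, and tends weakly to zero. By compactness of the integral operator, $\|w_1^z\|_\rho\to0$. Finally,
$$\|w_1^\theta\|_\rho\lesssim j^{-1}\|q\|_\rho+\|\Pi_j\Psi\|_{L^2(\Lambda)},$$
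which completes the proof of (2.21).

*Step 5: conclusion.* By (2.21), the field $\hat v=(1-t)u_\tau+w$ satisfies (2.14), and $\|\partial_t\hat v\|_\rho$ is bounded. Put $e=T_\tau\hat v-(1-t)u_\tau$. Since $\hat v-T_\tau\hat v=\tau T_\tau\partial_t\hat v$, we have
$$\limsup\|e\|_\rho\le C(\tau+j^{-1}),\qquad\limsup\|\partial_te\|_\rho\le C .$$
Now decompose
$$\mathcal N(\hat u,T_\tau\hat v)=\mathcal N(\hat u-u_\tau,T_\tau\hat v)+\mathcal N(u_\tau,e)+\mathcal N\big(u_\tau,(1-t)u_\tau\big).$$
The left side tends to zero by (2.15). In the limit, the first term on the right is $O(\tau)$ by (2.16). The second is $O((\tau+j^{-1})^{1/2})$, by integration by parts in $t$ and (2.13). The third equals $-\frac12\|Fu_\tau\|_\rho^2$. Using (2.16) again, we conclude that
$$\limsup\|\hat u\|_\rho^2\le C(\tau+j^{-1})^{1/2}.$$
Letting $\tau\to0$ and $j\to\infty$ gives (2.7). This completes the proof of Theorem 2.3. ∎

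## 3. Algebraic system and Schur complement bounds

From now on $\gamma\ge0$ is arbitrary, and $\bar\gamma=\nu+\gamma$. After a choice of bases, $\mathcal L_\gamma$ has the matrix
$$\mathcal K=\begin{pmatrix}A&B^T\\B&-C\end{pmatrix},$$
where $C$ represents $\bar\gamma^{-1}s(\cdot,\cdot)$. The symmetric part $A_s$ of $A$ is positive definite, since
$$\langle A_sw,w\rangle=\nu\|\nabla w_h\|^2+\gamma\|\operatorname{div}w_h\|^2+\tfrac12\|w_h\|_N^2 .$$
Here $\langle\cdot,\cdot\rangle$ is the Euclidean product, and $w_h$ is the function with coefficient vector $w$. For a symmetric positive definite matrix $G$, we write $\langle\cdot,\cdot\rangle_G=\langle G\cdot,\cdot\rangle$ and denote the induced norm by $\|\cdot\|_G$.

With the pressure mass matrix $M$, the Schur complement and its approximation from [16] are
$$S=BA^{-1}B^T+C,\qquad\widehat S=\bar\gamma^{-1}M+C .$$

**Theorem 3.1.** *Assume setting (A) or (B). Let $c_1$ be the constant of Theorem 2.3 for grad-div parameter one, and put*
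$$\mu_0=\frac{c_1^2}{4d}\Big(\frac{\nu+\gamma}{1+\nu+\gamma}\Big)^2 .$$
*Then, for all $\gamma\ge0$ and all pressure vectors $\varphi$,*
$$\mu_0\|\varphi\|_{\widehat S}^2\le\langle S\varphi,\varphi\rangle,\qquad\|S\varphi\|_{\widehat S^{-1}}^2\le d\,\langle S\varphi,\varphi\rangle. \tag{3.1}$$
*In particular, the eigenvalues of $\widehat S^{-1}S$ satisfy $\Re\lambda\ge\mu_0$ and $|\lambda|\le d$.*

*Proof.* Let $w=-A^{-1}B^T\varphi$. Then
$$
\begin{aligned}
\langle S\varphi,q\rangle&=(q_h,\operatorname{div}w_h)+\bar\gamma^{-1}s(\varphi_h,q_h),\\
\langle S\varphi,\varphi\rangle&=\|w\|_{A_s}^2+\bar\gamma^{-1}s(\varphi_h,\varphi_h).
\end{aligned}
$$
Because $\|\operatorname{div}w_h\|^2\le d\|\nabla w_h\|^2$, we have
$$\mathcal E:=\bar\gamma\|\operatorname{div}w_h\|^2+\bar\gamma^{-1}s(\varphi_h,\varphi_h)\le d\,\langle S\varphi,\varphi\rangle .$$
The Cauchy–Schwarz inequality gives $\langle S\varphi,q\rangle\le\mathcal E^{1/2}\|q\|_{\widehat S}$. This proves the second bound in (3.1).

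For the first bound, note that $x=\{w_h,\varphi_h\}$ satisfies $\mathcal L_\gamma(x;v_h,0)=0$ for all $v_h\in V_h$. Hence
$$\mathcal L_1(x;v_h,q_h)=(1-\gamma)(\operatorname{div}w_h,\operatorname{div}v_h)-(q_h,\operatorname{div}w_h)-\frac{s(\varphi_h,q_h)}{1+\nu}.$$
Theorem 2.3 implies
$$c_1|||x|||\le(2+\gamma)\|\operatorname{div}w_h\|+s(\varphi_h,\varphi_h)^{1/2}\le2(1+\bar\gamma)\,\bar\gamma^{-1/2}\mathcal E^{1/2}.$$
Since $\bar\gamma\|\varphi\|_{\widehat S}^2\le|||x|||^2$, the first bound follows.

By (3.1), the matrix $\widehat S^{-1/2}S\widehat S^{-1/2}$ has symmetric part at least $\mu_0I$ and norm at most $d$. This gives the eigenvalue bounds. ∎

## 4. Block preconditioner and GMRES convergence

The preconditioner of [16] and the matrix that defines the residual norm are
$$\widehat{\mathcal P}=\begin{pmatrix}A&B^T\\0&-\widehat S\end{pmatrix},\qquad\mathcal M=\begin{pmatrix}A_s&0\\0&\widehat S\end{pmatrix}.$$
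For a matrix $\mathcal T$, let
$$\mu(\mathcal T)=\inf_{z\ne0}\frac{\langle\mathcal Tz,z\rangle_{\mathcal M^{-1}}}{\|z\|^2_{\mathcal M^{-1}}}.$$
We consider right-preconditioned GMRES in the $\mathcal M^{-1}$ inner product. If $\mu(\mathcal K\widehat{\mathcal P}^{-1})>0$, Starke's estimate [23] bounds its residuals by
$$\|r_i\|_{\mathcal M^{-1}}\le\big(1-\mu(\mathcal K\widehat{\mathcal P}^{-1})\,\mu(\widehat{\mathcal P}\mathcal K^{-1})\big)^{i/2}\|r_0\|_{\mathcal M^{-1}}. \tag{4.1}$$
The passage from Schur complement bounds to the block system follows [16, 20].

**Theorem 4.1.** *Assume setting (A) or (B). For all $0<\nu\le1$ and $\gamma\ge0$,*
$$\mu(\mathcal K\widehat{\mathcal P}^{-1})\ge\frac{\mu_0}2,\qquad\mu(\widehat{\mathcal P}\mathcal K^{-1})\ge\frac1{2d}.$$
*Consequently, for every right-hand side and initial guess,*
$$\|r_i\|_{\mathcal M^{-1}}\le\bigg(1-c\Big(\frac{\nu+\gamma}{1+\nu+\gamma}\Big)^2\bigg)^{i/2}\|r_0\|_{\mathcal M^{-1}},$$
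*where $c=c_1^2/(16d^2)$ is independent of $\nu$, $\gamma$ and $h$.*

*Proof.* Block elimination gives
$$
\mathcal K\widehat{\mathcal P}^{-1}=\begin{pmatrix}I&0\\BA^{-1}&S\widehat S^{-1}\end{pmatrix},\qquad
\widehat{\mathcal P}\mathcal K^{-1}=\begin{pmatrix}I&0\\-\widehat SS^{-1}BA^{-1}&\widehat SS^{-1}\end{pmatrix}.
$$
For every $\varphi$ we have $\|A^{-T}B^T\varphi\|_{A_s}^2=\langle BA^{-1}B^T\varphi,\varphi\rangle\le\langle S\varphi,\varphi\rangle$. Therefore
$$|\langle BA^{-1}v,\varphi\rangle|\le\tfrac12\|v\|_{A_s^{-1}}^2+\tfrac12\langle S\varphi,\varphi\rangle. \tag{4.2}$$

Let $z=(v,q)$, and first take $\varphi=\widehat S^{-1}q$. By (4.2), (3.1) and $\mu_0\le1$,
$$\langle\mathcal K\widehat{\mathcal P}^{-1}z,z\rangle_{\mathcal M^{-1}}=\|v\|_{A_s^{-1}}^2+\langle BA^{-1}v,\varphi\rangle+\langle S\varphi,\varphi\rangle\ge\frac{\mu_0}2\|z\|_{\mathcal M^{-1}}^2 .$$

Next take $\varphi=S^{-T}q$, so that $\langle S\varphi,\varphi\rangle=\langle S^{-1}q,q\rangle$. The second bound in (3.1), applied to $S^{-1}q$, shows that this quantity is at least $d^{-1}\|q\|_{\widehat S^{-1}}^2$. Hence
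$$\langle\widehat{\mathcal P}\mathcal K^{-1}z,z\rangle_{\mathcal M^{-1}}=\|v\|_{A_s^{-1}}^2-\langle BA^{-1}v,\varphi\rangle+\langle S\varphi,\varphi\rangle\ge\frac1{2d}\|z\|_{\mathcal M^{-1}}^2 .$$
The residual estimate follows from (4.1). ∎

For a fixed value such as $\gamma=0.1$, a residual reduction by a factor $\epsilon$ thus takes $O(\log(1/\epsilon))$ iterations, uniformly in $\nu$ and in the admissible $h$. The bound in [16] gives $O(\nu^{-1}\log(1/\epsilon))$.

**Remark 4.2.** The pressure space enters these proofs only through (2.4). The theorems therefore also hold with $s=0$ for inf-sup stable pairs with the same velocity spaces, such as Taylor–Hood elements. If $Q_h=\operatorname{div}V_h$, as for stable Scott–Vogelius pairs, then $\widehat{\mathcal P}$ is the ideal AL preconditioner of [6] with the mass matrix as weight.

## 5. Accuracy and examples

### 5.1. An error estimate

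The usual viscosity-robust estimates for the steady Oseen problem weight the $L^2$ velocity error by the reaction coefficient and the pressure error by the viscosity; see the account in [1, section 2]. Theorem 2.3 avoids both weights. Assume that there is an operator $\pi_h$ with values in $Q_h$ such that
$$\|p-\pi_hp\|+s(\pi_hp,\pi_hp)^{1/2}\lesssim h^k\|p\|_k. \tag{5.1}$$
For the stabilization of [12], the $L^2$ projection has this property.

**Corollary 5.1.** *Assume setting (A) or (B) and (5.1), and fix $\gamma>0$. If the solution of (2.1) lies in $H^{k+1}\times H^k$, then*
$$\sqrt\nu\|\nabla(u-u_h)\|+\|\operatorname{div}u_h\|+\|u-u_h\|_a+\|p-p_h\|\le Ch^k\big(\|u\|_{k+1}+\|p\|_k\big),$$
*with $C$ independent of $\nu$ and $h$.*

*Proof.* With $\eta=u-I_hu$, consistency gives
$$
\begin{aligned}
\mathcal L_\gamma(u_h-I_hu,\,p_h-\pi_hp;\,v_h,q_h)={}&\nu(\nabla\eta,\nabla v_h)+(a\cdot\nabla\eta,v_h)+\gamma(\operatorname{div}\eta,\operatorname{div}v_h)\\
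&-(p-\pi_hp,\operatorname{div}v_h)-(q_h,\operatorname{div}\eta)+\bar\gamma^{-1}s(\pi_hp,q_h).
\end{aligned}
$$
We have $|(a\cdot\nabla\eta,v_h)|\le\|\nabla\eta\|\|v_h\|_a$. By (2.3) and (5.1), the right side is therefore at most $Ch^k(\|u\|_{k+1}+\|p\|_k)\,|||\{v_h,q_h\}|||$. Theorem 2.3 and the triangle inequality complete the proof. ∎

As usual in such estimates, the Sobolev norms of the solution may themselves depend on $\nu$.

### 5.2. Walls and eddies

**Example 5.2 (Poiseuille flow).** Let $\Omega=(0,L)\times(0,1)$, with the outlet at $x_1=L$, and let $a=(4x_2(1-x_2),0)$. Conditions (A1) and (A2) hold with $\sigma=x_1$. Take $0\ne\zeta\in C_c^\infty(\Omega)$ and set
$$u=\nabla^\perp\big[\zeta(x_1,\nu^{-1/3}x_2)\big],\qquad p=0.$$
This pair solves (2.1) with $\|f\|\lesssim\nu^{1/3}\|u\|$. The $L^2$ norm of the solution operator thus grows at least like $\nu^{-1/3}$, although the GMRES rate is uniform in $\nu$.

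**Example 5.3 (a circular eddy).** Let $d=2$, fix $\gamma>0$, and assume (5.1) and $h\le\nu$. Suppose that, in polar coordinates on some disc $\{r<R\}\subset\Omega$, the wind is a fixed rigid rotation $a=\alpha re_\theta$ with $\alpha\ne0$. Choose $0\ne g\in C_c^\infty(0,R)$ with $\int g=0$. The fields
$$w=g(r)e_\theta,\qquad p=\alpha\int_0^rg$$
are smooth and compactly supported. They satisfy $\operatorname{div}w=0$ and $a\cdot\nabla w+\nabla p=0$.

Let $\varphi_h=\pi_hp$, and let $w_h$ be the associated velocity from the proof of Theorem 3.1. Testing its equation with $e=w_h-I_hw$ gives
$$\|e\|_{A_s}^2\le C(\nu+h)\|\nabla e\|\le C\sqrt\nu\,\|e\|_{A_s}.$$
Also $\|I_hw\|_{A_s}\le C\sqrt\nu$. Hence $\langle S\varphi,\varphi\rangle\le C\nu$, while $\|\varphi\|_{\widehat S}$ stays bounded below as $\nu\to0$. Taking $z=(0,\widehat S\varphi)$, we obtain
$$\mu(\mathcal K\widehat{\mathcal P}^{-1})\le C\nu .$$
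A viscosity-independent field-of-values bound therefore cannot hold for arbitrary winds.

## 6. Conclusions

We proved that the grad-div block preconditioner with a fixed parameter converges uniformly in the viscosity and the mesh size for the channel and pipe flows of settings (A) and (B). These include winds that vanish on no-slip walls, for which the Oseen solution operator need not be uniformly bounded in $L^2$. For planar $Q_1$–$Q_1$ elements on rectangles, no relation between $h$ and $\nu$ is required. The same fixed parameter gives a viscosity-robust error estimate for the pressure and the weighted velocity.

The result has limits. The constant comes from a compactness argument, so its dependence on the geometry and the wind is not explicit. The wind is assumed to be exactly solenoidal, and the diagonal blocks of the preconditioner are inverted exactly. The driven cavity and the separated flow over a step computed in [16] are not covered. Example 5.3 shows that a field-of-values analysis of such flows would have to use finer properties of their eddies.
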